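# Convexification of the Power Flow Problem up to Voltage Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract—** Consider a connected power network with PV and PQ buses, arbitrary topology, inductive and possibly lossy lines, and no shunts. Madani, Lavaei and Baldick proved that a semidefinite program (SDP) with a fixed linear objective solves the power flow (PF) problem in some neighborhood of the flat voltage profile. This paper extends the guarantee to the whole operable region, which consists of the solutions reached by moving the specifications linearly from no load without meeting a singular Jacobian. The same SDP is applied to $T$ copies of the network, with an explicit objective that does not depend on the specifications. Every compact subset of the operable region is recovered exactly once $T$ exceeds an explicit condition number, and almost every other voltage vector is eventually rejected. In almost every loading direction that leads to voltage collapse, $O(\log(1/\varepsilon))$ copies reach a relative margin $\varepsilon$ from collapse, with a constant depending on the network, the objective and the direction. For PQ networks, $\lceil 3\ln(1+1/\varepsilon)\rceil$ copies cover any set of nodal power limits that meets a standard solvability condition with margin $\varepsilon$. On a nine-bus ring, no objective recovers the operable region with a single copy.

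## I. INTRODUCTION

The steady state of an $n$-bus grid is determined by quadratic equations in its complex voltages. Number the buses $0,\dots,n-1$, let bus $0$ be the slack bus, and normalize its voltage to $1$. The classical PF problem is

$$\text{find } \mathbf V\in\mathbb C^n\quad\text{subject to}\quad V_0=1,\quad \mathbf V^*\mathbf M_i\mathbf V=X_i,\quad i=1,\dots,m, \tag{1}$$

where $m=2n-2$. The Hermitian forms $\mathbf M_i$ give $P_k$ and $Q_k$ at each PQ bus, and $P_k$ and $|V_k|^2$ at each PV bus.

### A. Semidefinite Relaxation and Earlier Work

Madani, Lavaei and Baldick [1] replaced (1) with the convex problem

$$\underset{\mathbf W\succeq0}{\text{minimize}}\ \langle\mathbf W,\mathbf M\rangle\quad\text{subject to}\quad W_{00}=1,\quad\langle\mathbf W,\mathbf M_i\rangle=X_i,\quad i=1,\dots,m. \tag{2}$$

A vector $\mathbf V$ is *recovered* if $\mathbf V\mathbf V^*$ is the unique solution of (2) for its own specifications. Theorem 1 of [1] describes the regular interior points of the recovered set by a nonlinear matrix inequality. Theorem 2 of [1] shows that this set contains a neighborhood of the all-ones vector $\mathbf 1$ whenever $\mathbf M\succeq0$ has null space $\mathbb C\mathbf 1$.

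This local theorem has been extended to noisy data [2] and to polynomial systems [3]. For general quadratic programs, quantitative neighborhoods of exactness are given in [4] and [5]. Guarantees of a less local kind use additional structure:

- line measurements together with all voltage magnitudes [6];
- radial networks with a uniform R/X ratio [7];
- lossless networks, or PQ networks with a uniform R/X ratio [8];
- lossless networks with fixed magnitudes [9], [10].

Every continuous map on a compact convex set can be obtained from some parametric convex program [11], but that construction requires the map to be known beforehand.

### B. Operable Solutions

Problem (1) can have many solutions. The one usually wanted is reached by loading the network gradually, as in continuation power flow [12]. This branch ends when the Jacobian becomes singular, an event we refer to as voltage collapse. We ask whether an explicit SDP of the form (2) can recover the branch arbitrarily close to collapse, on lossy meshed networks with both types of buses.

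### C. Contributions

We join $T$ copies of the network at the slack bus, load them progressively, and penalize the differences between consecutive copies with decreasing weights. For $T=1$ this is exactly (2). Under the network assumptions of Section II, we prove the following.

- As $T\to\infty$, the recovered set converges to the operable region up to a null set, for every $\mathbf M$ allowed in [1, Theorem 2] (Theorem 1).
- In almost every direction that leads to collapse, the number of copies needed is at most logarithmic in the inverse loading margin (Theorem 2).
- For PQ networks within the solvability region of [13], a suitable $\mathbf M$ makes the constant in this bound absolute (Theorem 3).
- On a nine-bus ring, one copy is insufficient for every Hermitian objective. In one direction, the replicated SDP needs a logarithmic number of copies to follow the branch (Theorem 4).

The loading path is that of [12], and controlling step lengths by a condition number is standard in certified path following [14]. The closest convex method is the sequential procedure of [5], which solves many SDPs and inserts each solution into the next objective. Here the entire discretized path is the unique minimizer of one SDP, whose data contain no estimate of the solution.

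### D. Notations

The set of $n\times n$ Hermitian matrices is $\mathbb H^n$, and $\langle\mathbf A,\mathbf B\rangle=\operatorname{trace}(\mathbf A^*\mathbf B)$. The imaginary unit is $\mathrm i$, the entrywise product is $\circ$, and $|\cdot|$ is the Euclidean norm. Put
$$\mathcal E=\{\mathbf u\in\mathbb C^n:u_0=0\},\qquad\mathcal S=\mathbf 1+\mathcal E.$$
For sets of voltages, interiors and Lebesgue measure are taken in $\mathcal S$.

## II. PRELIMINARIES

We use the network model of [1]. The graph is connected and has $n\ge2$ buses. Each line is a series impedance with nonnegative resistance and positive reactance, and there are no shunts. The admittance matrix $\mathbf Y=\mathbf G+\mathrm i\mathbf B$ is then symmetric, $\mathbf Y\mathbf 1=\mathbf 0$, and $-\mathbf B$ is positive definite on $\mathcal E$. The injections are $S_k=P_k+\mathrm iQ_k=V_k\overline{(\mathbf Y\mathbf V)_k}$.

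Let $s(\mathbf V)=(\mathbf V^*\mathbf M_i\mathbf V)_{i=1}^m$. Its Jacobian is the real-linear map $\mathbf J(\mathbf V):\mathcal E\to\mathbb R^m$ given by $\mathbf u\mapsto(2\operatorname{Re}\mathbf V^*\mathbf M_i\mathbf u)_i$. Call $\mathbf V$ *regular* if $\mathbf J(\mathbf V)$ is invertible. For $\mathbf V,\mathbf V'\in\mathcal S$ and $\mathbf u\in\mathcal E$,

$$s(\mathbf V+\mathbf u)=s(\mathbf V)+\mathbf J(\mathbf V)\mathbf u+s(\mathbf u), \tag{3}$$

$$s(\mathbf V)-s(\mathbf V')=\mathbf J\big(\tfrac12(\mathbf V+\mathbf V')\big)(\mathbf V-\mathbf V'). \tag{4}$$

The midpoint identity (4) is familiar in power system analysis [15]. The next lemma is essentially contained in [1].

**Lemma 1:** The vector $\mathbf 1$ is regular, and preimages of bounded sets under $s:\mathcal S\to\mathbb R^m$ are bounded.

*Proof:* Suppose $\mathbf J(\mathbf 1)\mathbf u=\mathbf 0$. Then $(\mathbf Y\mathbf u)_k=0$ at PQ buses, while $u_k$ and $(\mathbf Y\mathbf u)_k$ are purely imaginary at PV buses. Hence $\mathbf u^*\mathbf B\mathbf u=\operatorname{Im}\mathbf u^*\mathbf Y\mathbf u=0$, so $\mathbf u=\mathbf 0$.

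If $s(\mathbf V)$ is bounded, so are the PV voltages. The total reactive injection at the PQ buses is a positive definite form in the PQ voltages plus a linear term with bounded coefficients. These voltages are therefore bounded as well. ∎

**Definition 1:** Let $\mathbf X^0=s(\mathbf 1)$. For $\mathbf X\in\mathbb R^m$, put $\mathbf X(\tau)=\mathbf X^0+\tau(\mathbf X-\mathbf X^0)$. The *branch* of $\mathbf X$ is the maximal solution $\mathbf V(\tau)$, $0\le\tau<\tau^*(\mathbf X)$, of
$$\dot{\mathbf V}=\mathbf J(\mathbf V)^{-1}(\mathbf X-\mathbf X^0),\qquad\mathbf V(0)=\mathbf 1,$$
in the set of regular points. The *operable region* $\mathcal V_{\rm op}$ consists of the endpoints $\mathbf V(1)$ over all $\mathbf X$ with $\tau^*(\mathbf X)>1$.

The branch is the unique continuous curve of regular solutions of $s(\mathbf V)=\mathbf X(\tau)$ starting at $\mathbf 1$. By smooth dependence on parameters, $\tau^*$ is lower semicontinuous, and $\mathbf X\mapsto\mathbf V(1)$ is a smooth right inverse of $s$ on $\{\tau^*>1\}$. In particular, $\mathcal V_{\rm op}$ is open.

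**Definition 2:** Let $\mathbf y\in\mathbb R^m$ be a unit vector with $\rho^*=\tau^*(\mathbf X^0+\mathbf y)<\infty$, and let $\mathbf V(\rho)$ be the branch of $\mathbf X^0+\mathbf y$. Call $\mathbf y$ a *fold direction* if:

- (a) $\mathbf V(\rho)$ converges to some $\mathbf V^\circ$ as $\rho\uparrow\rho^*$;
- (b) $(\rho^*-\rho)^{1/2}\,\mathbf J(\mathbf V(\rho))^{-1}$ is bounded on $[0,\rho^*)$;
- (c) in some neighborhood of $\mathbf V^\circ$, every solution $\mathbf V\ne\mathbf V^\circ$ of $s(\mathbf V)=\mathbf X^0+\rho\mathbf y$ has $\rho<\rho^*$.

These are the usual properties of a nondegenerate saddle-node bifurcation [16]. We will show that they hold in almost every direction with $\rho^*<\infty$, with no genericity assumption on the line parameters.

## III. MAIN RESULTS

The results are stated first, and their proofs are collected in Subsection III-D.

### A. The Replicated SDP

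**Assumption 1:** The matrix $\mathbf M\in\mathbb H^n$ is positive semidefinite with null space $\mathbb C\mathbf 1$.

This is the assumption of [1], and $\mathbf Y^*\mathbf Y$ is one example. It makes $\|\mathbf u\|=(\mathbf u^*\mathbf M\mathbf u)^{1/2}$ a norm on $\mathcal E$.

Take $T$ copies of the network and identify their slack buses, obtaining $N=1+T(n-1)$ buses. For $\mathbf z\in\mathbb C^N$, let $z_0$ be the slack entry and $\mathbf z_t\in\mathbb C^n$ the restriction to copy $t$, which we call a *block*. Put $\mathbf z_0=z_0\mathbf 1$. Define $\mathbf C_T\in\mathbb H^N$ by

$$\mathbf z^*\mathbf C_T\mathbf z=\sum_{t=1}^Ta_t\|\mathbf z_t-\mathbf z_{t-1}\|^2,\qquad a_t=4^{1-t}. \tag{5}$$

For a grid $0=\tau_0<\tau_1<\dots<\tau_T=1$, consider

$$\begin{aligned}\underset{\mathbf W\in\mathbb H^N}{\text{minimize}}\quad&\langle\mathbf W,\mathbf C_T\rangle\\ \text{subject to}\quad&\langle\mathbf W_t,\mathbf M_i\rangle=X_i(\tau_t),\qquad 1\le t\le T,\ \ 1\le i\le m,\\&W_{00}=1,\quad\mathbf W\succeq0,\end{aligned} \tag{6}$$

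where $\mathbf W_t$ is the principal submatrix belonging to copy $t$.

This is problem (2) for the replicated network, and $\mathbf C_T$ satisfies Assumption 1 there. The specifications enter only through the right-hand side. Moreover, $\mathbf C_1=\mathbf M$.

**Definition 3:** Problem (6) *tracks* $\mathbf X$ if $\tau^*(\mathbf X)>1$ and its unique solution is $\mathbf z\mathbf z^*$, where $\mathbf z_t=\mathbf V(\tau_t)$ for all $t$. For the uniform grid $\tau_t=t/T$, let $\mathcal R_T$ be the set of $\mathbf V\in\mathcal S$ such that (6) with $\mathbf X=s(\mathbf V)$ has a unique solution, of the form $\mathbf z\mathbf z^*$ with $\mathbf z_T=\mathbf V$.

### B. Region of Recoverable Voltages

For regular $\mathbf V$, and for $\mathbf X$ with $\tau^*(\mathbf X)>1$, define
$$\omega(\mathbf V)=\max_{\mathbf u\in\mathcal E,\ \|\mathbf u\|=1}\|\mathbf J(\mathbf V)^{-1}s(\mathbf u)\|,\qquad\kappa(\mathbf X)=\max_{0\le\tau\le1}\omega(\mathbf V(\tau))\cdot\max_{0\le\tau\le1}\|\dot{\mathbf V}(\tau)\|.$$

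**Theorem 1:** Let $\mathbf M$ satisfy Assumption 1, and use the uniform grid.

i) If $\tau^*(\mathbf X)>1$ and $T>10\kappa(\mathbf X)$, then (6) tracks $\mathbf X$. Every compact subset of $\mathcal V_{\rm op}$ lies in the interior of $\mathcal R_T$ for all large $T$.

ii) For almost every $\mathbf X$ with $\tau^*(\mathbf X)\le1$, problem (6) has no rank-one optimal solution once $T$ is large enough.

iii) The indicator function of $\mathcal R_T$ converges almost everywhere to that of $\mathcal V_{\rm op}$.

Since $\kappa$ is continuous and $\kappa(\mathbf X^0)=0$, the case $T=1$ of part (i) gives Theorem 2 of [1]. For one copy, the recovered set can depend on $\mathbf M$. Part (iii) shows that this dependence disappears in the limit, where voltage collapse alone bounds the region.

### C. Number of Copies

Near collapse, a nonuniform grid is more economical. For $0<\varepsilon\le1$, define

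$$\tau_t=(1+\varepsilon)(1-q^t),\qquad q=\Big(\frac{\varepsilon}{1+\varepsilon}\Big)^{1/T}. \tag{7}$$

**Theorem 2:** Almost every unit vector $\mathbf y$ with $\tau^*(\mathbf X^0+\mathbf y)<\infty$ is a fold direction. For every fold direction $\mathbf y$ and every $\mathbf M$ satisfying Assumption 1, there is a constant $C$, independent of $\varepsilon$, with the following property. If
$$T\ge C\ln(1+1/\varepsilon),$$
then (6) with the grid (7) tracks every $\mathbf X=\mathbf X^0+\rho\mathbf y$, $\rho\ge0$, for which $\tau^*(\mathbf X)\ge1+\varepsilon$.

For PQ networks, the constant can be made absolute on an explicit region. Let $\mathbf Z$ be the inverse of the matrix obtained from $\mathbf Y$ by deleting the slack row and column. Wang, Bernstein, Le Boudec and Paolone [13, Corollary 1] proved that a PF solution exists if $\max_k\sum_l|Z_{kl}||S_l|<1/4$.

**Theorem 3:** Suppose that every non-slack bus is a PQ bus. Let $\sigma_k>0$ satisfy $\max_k\sum_l|Z_{kl}|\sigma_l\le1/4$, and define $\mathbf M$ by
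$$\mathbf V^*\mathbf M\mathbf V=\sum_{k\ne0}|(\mathbf Y\mathbf V)_k|^2/\sigma_k.$$
If $T\ge3\ln(1+1/\varepsilon)$, then (6) with the grid (7) tracks every specification satisfying $|S_k|\le\sigma_k/(1+\varepsilon)$ for all $k\ne0$.

The last theorem gives lower bounds on the number of copies.

**Theorem 4:** Consider the ring of nine lossless lines of unit reactance, with all non-slack buses of PV type.

i) There is a finite subset of $\mathcal V_{\rm op}$, with unit magnitudes and all line angles in $(-\pi/2,\pi/2)$, such that no $\mathbf M\in\mathbb H^9$ makes (2) recover all of its points.

ii) There is a fold direction with the following property. For each $\mathbf M$ satisfying Assumption 1, there is $c>0$ such that tracking the point of this ray with $\tau^*(\mathbf X)=1+\varepsilon$ requires $T\ge c\ln(1+1/\varepsilon)$, for every $\varepsilon>0$ and every grid.

*Remark 1:* The data of (6) couple only consecutive copies. A Hermitian partial matrix on a chordal graph has a positive semidefinite completion if its clique submatrices are positive semidefinite [17]. For $T\ge2$, the cone in (6) can therefore be replaced by $T-1$ cones of order $2n-1$, so the size is linear in $T$. No polynomial-time algorithm for general PF instances is claimed: $\kappa$ can be large, and the weights span a factor of $4^{T-1}$.

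### D. Proofs

We begin with a primal form of the dual certificate used in [1].

**Lemma 2:** Replace $\mathbf C_T$ in (6) by any $\mathbf C\in\mathbb H^N$. Let $\mathbf z\mathbf z^*$ be feasible, with $z_0=1$ and all blocks regular. For $\mathbf u\in\mathbb C^N$ with $u_0=0$, let $p(\mathbf u)\in\mathbb C^N$ have blocks $\mathbf J(\mathbf z_t)^{-1}s(\mathbf u_t)$, and put
$$\Phi(\mathbf u)=\mathbf u^*\mathbf C\mathbf u-2\operatorname{Re}\mathbf z^*\mathbf C\,p(\mathbf u).$$
If $\Phi(\mathbf u)>0$ for all such $\mathbf u\ne\mathbf 0$, then $\mathbf z\mathbf z^*$ is the unique solution. If $\mathbf z\mathbf z^*$ is optimal, then $\Phi\ge0$.

*Proof:* Let $\mathbf W$ be feasible, and write its slack column as $\mathbf z+\mathbf u^0$. Taking the Schur complement of $W_{00}=1$ gives
$$\mathbf W=(\mathbf z+\mathbf u^0)(\mathbf z+\mathbf u^0)^*+\sum_{j\ge1}\mathbf u^j\mathbf u^{j*},$$
where every $\mathbf u^j$ has zero slack entry. By (3), the constraints say that $\mathbf u^0=-\sum_{j\ge0}p(\mathbf u^j)$. Therefore
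$$\langle\mathbf W,\mathbf C\rangle-\mathbf z^*\mathbf C\mathbf z=\sum_{j\ge0}\Phi(\mathbf u^j),$$
which proves the first claim.

For the second claim, fix $\mathbf u$. For small $\eta>0$, the inverse function theorem gives $\mathbf z'=\mathbf z-\eta p(\mathbf u)+O(\eta^2)$ with $s(\mathbf z'_t)=s(\mathbf z_t)-\eta s(\mathbf u_t)$. The matrix $\mathbf z'\mathbf z'^*+\eta\mathbf u\mathbf u^*$ is feasible, and its cost is $\mathbf z^*\mathbf C\mathbf z+\eta\Phi(\mathbf u)+O(\eta^2)$. ∎

For regular $\mathbf V$ and $\mathbf d\in\mathcal E$, define

$$[\mathbf d]_{\mathbf V}=\max_{\mathbf u\in\mathcal E,\ \|\mathbf u\|=1}\big|\operatorname{Re}\mathbf d^*\mathbf M\,\mathbf J(\mathbf V)^{-1}s(\mathbf u)\big|\ \le\ \omega(\mathbf V)\|\mathbf d\|. \tag{8}$$

**Lemma 3:** Let $\tau^*(\mathbf X)>1$. Put $\mathbf V_t=\mathbf V(\tau_t)$, $\mathbf d_t=\mathbf V_t-\mathbf V_{t-1}$ and $\mathbf d_{T+1}=\mathbf 0$. If $[\mathbf d_t]_{\mathbf V_t}<1/10$ and $[\mathbf d_{t+1}]_{\mathbf V_t}<1/10$ for $1\le t\le T$, then (6) tracks $\mathbf X$.

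*Proof:* Apply Lemma 2 with $\mathbf z_t=\mathbf V_t$. Summation by parts gives

$$\Phi(\mathbf u)=\sum_ta_t\|\mathbf u_t-\mathbf u_{t-1}\|^2-2\sum_ta_t\operatorname{Re}\big(\mathbf d_t-\tfrac14\mathbf d_{t+1}\big)^*\mathbf M\,\mathbf J(\mathbf V_t)^{-1}s(\mathbf u_t). \tag{9}$$

Let $R=\sum_ta_t\|\mathbf u_t\|^2>0$. Since $\mathbf u_0=\mathbf 0$, we have $\sum_ta_t\|\mathbf u_{t-1}\|^2\le R/4$. By the triangle inequality, the first sum in (9) is at least $(\sqrt R-\sqrt R/2)^2=R/4$. The subtracted term has absolute value less than $2\cdot\frac54\cdot\frac1{10}R=R/4$. Hence $\Phi(\mathbf u)>0$. ∎

The next lemma shows that a rank-one optimum cannot make a large jump while many copies remain.

**Lemma 4:** Use the uniform grid. Let $D<\infty$ be the diameter, in the norm $\|\cdot\|$, of the set of $\mathbf V\in\mathcal S$ with $s(\mathbf V)=\mathbf X(\tau)$ for some $\tau\in[0,1]$. If $\mathbf z\mathbf z^*$ is optimal for (6) and $z_0=1$, then
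$$\|\mathbf z_j-\mathbf z_{j-1}\|^2\le\frac{4D^2}{3(T-j+1)},\qquad1\le j\le T.$$

*Proof:* For $l=j,\dots,T$, let $\mathbf z^l$ have block $\mathbf z_t$ for $t<j$, block $\mathbf z_{j-1}$ for $j\le t<l$, and block $\mathbf z_T$ for $t\ge l$. Let $\mathbf W'$ be the average of the matrices $\mathbf z^l\mathbf z^{l*}$.

In a copy $t\ge j$, the specifications of $\mathbf W'$ are the convex combination of $\mathbf X(\tau_{j-1})$ and $\mathbf X(1)$ with weight $(t-j+1)/(T-j+1)$ on the latter. This combination equals $\mathbf X(\tau_t)$, so $\mathbf W'$ is feasible.

The terms of (5) with $t<j$ are unchanged. Optimality therefore gives
$$a_j\|\mathbf z_j-\mathbf z_{j-1}\|^2\le\frac{1}{T-j+1}\sum_{l=j}^Ta_l\|\mathbf z_T-\mathbf z_{j-1}\|^2\le\frac{4a_jD^2}{3(T-j+1)}.\qquad∎$$

**Lemma 5:** Almost every unit vector $\mathbf y$ with $\tau^*(\mathbf X^0+\mathbf y)<\infty$ is a fold direction.

*Proof:* Use polar coordinates $\mathbf X=\mathbf X^0+\rho\mathbf y$. For $s(\mathbf V)\ne\mathbf X^0$, let $\Pi(\mathbf V)$ be the direction of $s(\mathbf V)$. Near any point where $\Pi$ is a submersion, $\mathcal S$ has analytic coordinates $(\mathbf y,x)$, with $x\in\mathbb R$, in which $s$ takes the form
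$$(\mathbf y,x)\mapsto(\mathbf y,\rho(\mathbf y,x)).$$
Define the *order* of such a point as the least $k\ge1$ with $\partial_x^k\rho\ne0$. It does not depend on the choice of $x$, and it equals one exactly when the point is regular.

We claim that for each finite $k\ge3$, the directions of the points of order $k$ form a null set. By a countable covering, it suffices to work near one such point $(\mathbf y_0,0)$. There the equation $\partial_x^{k-1}\rho=0$ defines an analytic graph, which we make equal to $\{x=0\}$ by changing $x$. The directions in question are common zeros of the analytic functions $\partial_x^j\rho(\mathbf y,0)$, $1\le j<k$. They form a null set unless all these functions vanish identically. In that case,
$$\rho(\mathbf y,x)=\rho_0(\mathbf y)+x^kc(\mathbf y,x),\qquad c_0:=c(\mathbf y_0,0)\ne0.$$

We exclude this case using (4). The function $\Delta=\rho-\rho_0(\mathbf y)$ on the space of specifications satisfies $\Delta(s(\mathbf V))=x^kc(\mathbf y,x)$. Let $\mathbf U(x)$ be the point with coordinates $(\mathbf y_0,x)$, and let $\mathbf U_{\rm mid}=\frac12(\mathbf U(x)+\mathbf U(0))$. The coordinates of $\mathbf U_{\rm mid}$ are $(\mathbf y_0,x/2)+O(x^2)$. As a tangent vector at that point, $\mathbf U(x)-\mathbf U(0)$ has components $(\mathbf 0,x)+O(x^2)$. Apply the differential of $\Delta$ at $s(\mathbf U_{\rm mid})$ to
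$$s(\mathbf U(x))-s(\mathbf U(0))=\mathbf J(\mathbf U_{\rm mid})(\mathbf U(x)-\mathbf U(0)).$$
The left side gives $c_0x^k+O(x^{k+1})$. By the chain rule, the right side gives $kc_0(x/2)^{k-1}x+O(x^{k+1})$. Thus $k=2^{k-1}$, which is false for $k\ge3$. This proves the claim.

By the claim and Sard's theorem, almost every $\mathbf y$ is a regular value of $\Pi$ whose fiber has no point of finite order $k\ge3$. Take such a $\mathbf y$ with $\rho^*<\infty$. By Lemma 1, the branch has an accumulation point $\mathbf V^\circ$ as $\rho\uparrow\rho^*$. Its order is finite, because it is approached by points of the same fiber with $\rho<\rho^*$. Its order is not one, because the inverse function theorem would then extend the branch.

Consequently, along the fiber near $\mathbf V^\circ$,
$$\rho=\rho^*-cx^2+O(x^3),\qquad c>0.$$
The two half-arcs $x>0$ and $x<0$ consist of regular points. The branch meets one of them, and by uniqueness it coincides with that half-arc from then on. This gives (a) and (c). Property (b) follows because $|\partial_x\rho|$ is comparable to $(\rho^*-\rho)^{1/2}$. ∎

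*Proof of Theorem 1:* (i) On the uniform grid, $\|\mathbf d_t\|\le\max\|\dot{\mathbf V}\|/T$. By (8), both quantities in Lemma 3 are at most $\kappa(\mathbf X)/T<1/10$. A compact subset of $\mathcal V_{\rm op}$ has a compact neighborhood in $\mathcal V_{\rm op}$, and the continuous function $\kappa(s(\mathbf V))$ is bounded there. This gives the second assertion.

(ii) The Borel set $\{\tau^*=1\}$ meets each ray from $\mathbf X^0$ at most once, so it is null. By Lemma 5, we may assume that $\tau^*=\tau^*(\mathbf X)<1$ and that $\mathbf X$ lies in a fold direction.

Choose $\eta>0$ so that (c) holds on the ball $\|\mathbf V-\mathbf V^\circ\|\le2\eta$. By compactness and (a), there is $\tau'\in(0,\tau^*)$ such that:

- no solution of $s(\mathbf V)=\mathbf X(\tau)$ with $\tau'\le\tau\le1$ lies in the shell $\eta\le\|\mathbf V-\mathbf V^\circ\|\le2\eta$;
- $\|\mathbf V(\tau)-\mathbf V^\circ\|<\eta$ for $\tau'\le\tau<\tau^*$.

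Fix $\tau'<\tau''<\tau^*<\bar\tau<1$. Suppose that $T$ is large and that $\mathbf z\mathbf z^*$ is optimal, with $z_0=1$. By Lemma 4, $\|\mathbf z_t-\mathbf z_{t-1}\|=O(T^{-1/2})$ uniformly over $\tau_t\le\bar\tau$.

If $\mathbf V$ is regular and $s(\mathbf V+\mathbf u)=s(\mathbf V)$ with $\mathbf u\ne\mathbf 0$, then (3) gives $\|\mathbf u\|\ge1/\omega(\mathbf V)$. So on $[0,\tau'']$ the branch is uniformly separated from all other solutions. Induction from $\mathbf z_0=\mathbf 1$ gives $\mathbf z_t=\mathbf V(\tau_t)$ whenever $\tau_t\le\tau''$.

At a grid point in $[\tau',\tau'']$, the block $\mathbf z_t$ is therefore within $\eta$ of $\mathbf V^\circ$. Later blocks with $\tau_t\le\bar\tau$ can neither enter the shell nor step across it, so they stay within $\eta$ of $\mathbf V^\circ$. At a grid point in $(\tau^*,\bar\tau]$ this contradicts (c).

(iii) By Lemma 1, $\det\mathbf J$ is a nonzero polynomial, so preimages of null sets under $s$ are null. Operable points belong to $\mathcal R_T$ for all large $T$ by (i). Let $\mathbf V\notin\mathcal V_{\rm op}$. If $\tau^*(s(\mathbf V))>1$, then by (i) the SDP eventually returns the operable solution, which differs from $\mathbf V$. Otherwise (ii) applies, except on a null set. ∎

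*Proof of Theorem 2:* The first assertion is Lemma 5. Put $\mu(\tau)=1-\tau/(1+\varepsilon)$, so that $\mu(\tau_t)=q^t$. The margin condition means $\rho\le\rho^*/(1+\varepsilon)$, and hence $\rho^*-\tau\rho\ge\rho^*\mu(\tau)$. By (b), there is $C_1$, independent of $\rho$ and $\varepsilon$, such that the branch of $\mathbf X$ satisfies
$$\omega(\mathbf V(\tau))\le C_1\mu(\tau)^{-1/2},\qquad\|\dot{\mathbf V}(\tau)\|\le\frac{C_1\mu(\tau)^{-1/2}}{1+\varepsilon}.$$
Integration gives $\|\mathbf d_t\|\le2C_1q^{t/2}(q^{-1/2}-1)$. Both quantities in Lemma 3 are thus at most
$$2C_1^2(q^{-1/2}-1)=2C_1^2\Big(\exp\frac{\ln(1+1/\varepsilon)}{2T}-1\Big).$$
This is less than $1/10$ when $C$ is large enough. ∎

*Proof of Theorem 3:* The matrix $\mathbf Z$ exists because $\mathbf B$ is definite on $\mathcal E$. It follows that $\mathbf M$ satisfies Assumption 1.

Use the scaled currents $j_k=(\mathbf Y\mathbf V)_k/\sigma_k$, $k\ne0$, as coordinates. The non-slack voltages are $\mathbf 1+\mathbf A\mathbf j$, where $\mathbf A=\mathbf Z\operatorname{diag}(\sigma)$. Use $\overline{S_k}/\sigma_k$ as the specifications, which does not change $\mathbf J^{-1}s$. The PF map becomes $\mathbf j\mapsto\mathbf j+\mathbf j\circ\overline{\mathbf A\mathbf j}$. Its quadratic part is $\mathbf h\circ\overline{\mathbf A\mathbf h}$, and its Jacobian is
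$$\mathbf h\mapsto\mathbf h+\mathbf h\circ\overline{\mathbf A\mathbf j}+\mathbf j\circ\overline{\mathbf A\mathbf h}.$$

Let $\|\mathbf h\|_p=(\sum_k\sigma_k|h_k|^p)^{1/p}$ for $p=1,2$, and let $\|\mathbf h\|_\infty=\max_k|h_k|$. The norm defined by $\mathbf M$ is $\|\cdot\|_2$. The operator norm of $\mathbf A$ is at most $1/4$ for $p=\infty$ by hypothesis, for $p=1$ by symmetry of $\mathbf Z$, and for $p=2$ by interpolation. In particular, $\|\mathbf h\circ\overline{\mathbf A\mathbf h}\|_1\le\|\mathbf h\|_2^2/4$.

Keep the notation $\mu(\tau)$ from the previous proof. Along the branch, for $\tau\le1$, the number $b=\|\mathbf j\|_\infty$ satisfies $b-b^2/4\le1-\mu$. Since $b$ is continuous and starts at $0$, we get $b/2\le1-\sqrt\mu$. The Jacobian differs from the identity by at most $b/2$ in each of the three norms, so its inverse has norm at most $\mu^{-1/2}$. The branch thus stays in a compact set of regular points, and $\tau^*>1$.

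Furthermore, $\|d\mathbf j/d\tau\|_\infty\le\mu^{-1/2}/(1+\varepsilon)$, so $\|\mathbf d_t\|_\infty\le2q^{t/2}(q^{-1/2}-1)$ in these coordinates. Hölder's inequality gives $[\mathbf d]_{\mathbf V_t}\le\frac14q^{-t/2}\|\mathbf d\|_\infty$. Both quantities in Lemma 3 are therefore at most
$$\tfrac12(q^{-1/2}-1)\le\tfrac12(e^{1/6}-1)<\tfrac1{10}.\qquad∎$$

For the rest of this subsection, the network is the ring of Theorem 4, and indices are taken modulo $9$. Let $\mathcal L$ be the real span of the constraint matrices in (2), including the one for $W_{00}$. Since $\mathrm i\mathbf Y$ is the graph Laplacian, $\mathcal L$ consists of the Hermitian matrices $\mathbf H$ supported on the diagonal and the lines for which
$$H_{k,k+1}=\mathrm i\nu_k,\qquad\nu_k\in\mathbb R,\qquad\sum_k\nu_k=0.$$

In the coordinates $(|V_k|^2,\angle V_k)$, the Jacobian is block triangular. Its nontrivial diagonal block is the reduced Laplacian with weights $w_k=\operatorname{Re}\overline{V_k}V_{k+1}$. By the matrix-tree theorem,

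$$\det\mathbf J(\mathbf V)\ \text{ is a nonzero constant times }\ \sum_k\prod_{l\ne k}w_l. \tag{10}$$

The vector $\mathbf U$ with $U_k=e^{2\pi\mathrm ik/9}$ satisfies $s(\mathbf U)=s(\mathbf 1)$.

**Lemma 6:** Let $\mathbf V\in\mathcal S$ and $\mathbf H\in\mathbb H^9$.

i) Suppose $\operatorname{Re}\mathbf V^*\mathbf H\mathbf u=0$ and $\mathbf u^*\mathbf H\mathbf u\ge0$ for all $\mathbf u\in\mathcal E$. Then $H_{00}$ can be changed so that $\mathbf H\mathbf V=\mathbf 0$ and $\mathbf H\succeq0$.

ii) Suppose $\mathbf H\succeq0$ is supported on the diagonal and the lines, and $\mathbf H\mathbf V=\mathbf 0$. Put $h_k=-\overline{V_k}H_{k,k+1}V_{k+1}$. Then $H_{kk}|V_k|^2=\operatorname{Re}(h_{k-1}+h_k)$, and all the $h_k$ have the same imaginary part. If it is nonzero, then $\sum_k|\arg h_k|\le\pi$.

*Proof:* (i) The non-slack entries of $\mathbf H\mathbf V$ vanish. Its slack entry is the real number $\mathbf V^*\mathbf H\mathbf V$, which we subtract from $H_{00}$. Positive semidefiniteness follows from $\mathbb C^9=\mathbb C\mathbf V\oplus\mathcal E$.

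(ii) Row $k$ of $\mathbf H\mathbf V=\mathbf 0$ gives $H_{kk}|V_k|^2=h_k+\overline{h_{k-1}}$, which proves the first two claims. If the common imaginary part is nonzero, the angles $\psi_k=\arg h_k\in(-\pi,\pi)$ are nonzero and have one sign.

Suppose $\Psi=\sum_k|\psi_k|>\pi$, and put $\delta_k=-2\pi\psi_k/\Psi$. These numbers sum to $\pm2\pi$, so there are phases with $\phi_{k+1}-\phi_k\equiv\delta_k\pmod{2\pi}$. For $v_k=V_ke^{\mathrm i\phi_k}$,
$$\mathbf v^*\mathbf H\mathbf v=2\sum_k|h_k|\big(\cos\psi_k-\cos(\psi_k+\delta_k)\big).$$
This is negative because $|\psi_k+\delta_k|<|\psi_k|$, a contradiction. ∎

*Proof of Theorem 4(i):* Let $\mathcal C$ consist of the vectors with $V_0=1$ and $V_{k+1}=V_ke^{\mathrm i\theta_k}$, where $|\theta_k|<\pi/2$ and $\sum_k\theta_k=0$. They are regular by (10).

They are also operable. Put $f_k=\sin\theta_k$, so that $P_k=f_{k-1}-f_k$. For $\tau\in[0,1]$, monotonicity gives a unique $c(\tau)$ between $(1-\tau)\min_kf_k$ and $(1-\tau)\max_kf_k$ such that
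$$\sum_k\arcsin(\tau f_k+c(\tau))=0.$$
These angles define a continuous path in $\mathcal C$ from $\mathbf 1$ to $\mathbf V$ with injections $\tau P_k$.

Now suppose that $\mathbf M\notin\mathcal L$ and that $\mathbf V\mathbf V^*$ is optimal in (2) for every $\mathbf V\in\mathcal C$. For such a $\mathbf V$, define $\boldsymbol\lambda\in\mathbb R^m$ by $\boldsymbol\lambda^{\mathsf T}\mathbf x=2\operatorname{Re}\mathbf V^*\mathbf M\mathbf J(\mathbf V)^{-1}\mathbf x$. By Lemma 2, the matrix $\mathbf M-\sum_i\lambda_i\mathbf M_i$ satisfies the hypotheses of Lemma 6(i). Hence there is a nonzero $\mathbf H\in\mathbf M+\mathcal L$ with $\mathbf H\succeq0$ and $\mathbf H\mathbf V=\mathbf 0$. Normalizing and taking limits, we obtain for every $\mathbf V$ in the closure of $\mathcal C$ a matrix

$$\mathbf 0\ne\mathbf H\in\gamma\mathbf M+\mathcal L,\qquad\gamma\ge0,\qquad\mathbf H\succeq0,\qquad\mathbf H\mathbf V=\mathbf 0. \tag{11}$$

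Fix $k$, and consider the boundary points with $\theta_{k-1}=\theta_k=-\pi/2$ whose other seven angles lie in $(-\pi/2,\pi/2)$. These seven angles sum to $\pi$.

*Step 1: $\gamma>0$ at these points.* If $\gamma=0$, then $h_l=-\mathrm i\nu_le^{\mathrm i\theta_l}$. The common imaginary part $-\nu_l\cos\theta_l$ vanishes at $l=k$, so $\nu_l=0$ on the other seven lines. Thus $H_{kk}=-(\nu_{k-1}+\nu_k)=0$, and row $k$ vanishes because $\mathbf H\succeq0$. Then $\mathbf H$ is diagonal, and $\mathbf H\mathbf V=\mathbf 0$ forces $\mathbf H=\mathbf 0$, contrary to (11). We may therefore scale to $\gamma=1$.

*Step 2: the form of $\mathbf M$.* Since $\cos\theta_{k-1}=\cos\theta_k=0$, members of $\mathcal L$ contribute nothing to $\operatorname{Im}\overline{V_k}(\mathbf H\mathbf V)_k$. Hence
$$\sum_l\operatorname{Im}(M_{kl}\overline{V_k}V_l)=0.$$
The six phases of $\overline{V_k}V_l$ with $l\ne k,k\pm1$ vary independently over an open set, so $M_{kl}=0$ for these $l$. The remaining terms give $\operatorname{Re}M_{k,k+1}=\operatorname{Re}M_{k,k-1}$. As $k$ was arbitrary, $\mathbf M$ is supported on the diagonal and the lines, and $\operatorname{Re}M_{l,l+1}=-a$ for a constant $a$.

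*Step 3: $a=0$.* At one of the boundary points above, $\operatorname{Re}(h_le^{-\mathrm i\theta_l})=a$ for every $l$. Taking $l=k$ shows that the common imaginary part is $-a$. On the other seven lines,
$$h_l=a\Big(\frac{1+\sin\theta_l}{\cos\theta_l}-\mathrm i\Big)=a\Big(\cot\Big(\frac\pi4-\frac{\theta_l}2\Big)-\mathrm i\Big).$$
If $a\ne0$, then $|\arg h_l|\ge\pi/4-\theta_l/2$ on these lines. The bounds sum to $5\pi/4$, contradicting Lemma 6(ii).

Every member of $\mathbf M+\mathcal L$ therefore has purely imaginary off-diagonal entries. At $\mathbf V=\mathbf 1$, the equation $\mathbf H\mathbf 1=\mathbf 0$ then forces a zero diagonal, so $\mathbf H=\mathbf 0$. This contradicts (11).

We have shown that for each $\mathbf M$ in the unit sphere of $\mathcal L^\perp$, some $\mathbf V\in\mathcal C$ is not optimal. For fixed $\mathbf V$ this is an open condition on $\mathbf M$, so finitely many points serve for the whole sphere. They serve for all $\mathbf M\notin\mathcal L$, because members of $\mathcal L$ are constant on the feasible set. Finally, add $\mathbf 1$ to this finite set. It is not recovered when $\mathbf M\in\mathcal L$, since $\mathbf U\mathbf U^*$ is then optimal too. ∎

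*Proof of Theorem 4(ii):* Put $\mathbf V^\circ=(\mathbf 1+\mathbf U)/2$, $\mathbf r=(\mathbf 1-\mathbf U)/2$ and $\mathbf F(x)=\mathbf V^\circ+x\mathbf r$. By (3) and (4),

$$\mathbf J(\mathbf V^\circ)\mathbf r=\mathbf 0,\qquad s(\mathbf F(x))=\mathbf X^0-(1-x^2)s(\mathbf r),\qquad\mathbf J(\mathbf F(x))\mathbf r=2x\,s(\mathbf r). \tag{12}$$

*Step 1: the segment $0<x\le1$ is a branch ending at a fold.* Let $\alpha=(1+x)/2$ and $\beta=(1-x)/2$. The weights in (10) are $w_k=A+B\cos\frac{(2k+1)\pi}9$, where
$$A=\alpha^2+\beta^2\cos\tfrac{2\pi}9,\qquad B=2\alpha\beta\cos\tfrac\pi9.$$
In terms of the Chebyshev polynomial $\mathrm T_9$, their product is $2^{-8}B^9(\mathrm T_9(A/B)-1)$. Differentiating this polynomial identity with respect to $A$ gives
$$\sum_k\prod_{l\ne k}w_l=9\prod_{j=1}^8\Big(A-B\cos\frac{j\pi}9\Big).$$
The factor with $j=1$ equals $x(\alpha-\beta\cos\frac{2\pi}9)$. It is the smallest factor, and the others are positive on $[0,1]$. So $\mathbf F(x)$ is regular for $0<x\le1$, and the determinant has a simple zero at $x=0$.

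The kernel of $\mathbf J(\mathbf V^\circ)$ is therefore spanned by $\mathbf r$, and

$$\mathbf J(\mathbf F(x))^{-1}=x^{-1}\mathbf r\boldsymbol\ell^{\mathsf T}+O(1),\qquad0<x\le1, \tag{13}$$

for some $\boldsymbol\ell\in\mathbb R^m$ with $\boldsymbol\ell^{\mathsf T}\mathbf J(\mathbf V^\circ)=\mathbf 0$. By (12), $\boldsymbol\ell^{\mathsf T}s(\mathbf r)=1/2$.

Let $\mathbf y=-s(\mathbf r)/|s(\mathbf r)|$. Properties (a) and (b) follow from (12) and (13). Since $\boldsymbol\ell^{\mathsf T}\mathbf y\ne0$, the solutions over this ray near $\mathbf V^\circ$ form a single smooth arc, which must be $\mathbf F$. This gives (c).

*Step 2: some $\mathbf v\in\mathcal E$ has $\boldsymbol\ell^{\mathsf T}s(\mathbf v)=-1$.* Otherwise, Lemma 6(i) applied to $\sum_i\ell_i\mathbf M_i$ gives $\mathbf H\in\mathcal L$ with $\mathbf H\succeq0$, $\mathbf H\mathbf V^\circ=\mathbf 0$ and $\mathbf r^*\mathbf H\mathbf r=1/2$. We have $V_k^\circ=\cos(\pi k/9)e^{\mathrm i\pi k/9}\ne0$, so every $h_k$ is a real multiple of $\mathrm ie^{\mathrm i\pi/9}$.

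If the common imaginary part is zero, then all $h_k$ vanish and $\mathbf H=\mathbf 0$. If it is nonzero, then $\sum_k|\arg h_k|\ge9(\pi/2-\pi/9)>\pi$. Both cases are impossible.

*Step 3: counting copies.* Suppose that (6) tracks the stated point. Its blocks are $\mathbf F(x_t)$, where $1=x_0>\dots>x_T$ and $x_T^2=\varepsilon/(1+\varepsilon)$. Set $x_{T+1}=x_T$. Then
$$\mathbf d_t-\tfrac14\mathbf d_{t+1}=-g_t\mathbf r,\qquad g_t=(x_{t-1}-x_t)-\tfrac14(x_t-x_{t+1}),\qquad|g_t|\le1.$$
Evaluate (9) at the vector whose only nonzero block is $\mathbf u_t=\mathbf v$. Lemma 2 and (13) give
$$\tfrac54\|\mathbf v\|^2\ge\frac{2g_t\|\mathbf r\|^2}{x_t}-C_2,$$
where $C_2$ depends only on $\mathbf M$. Since $g_t\ge x_{t-1}-\frac54x_t$, it follows that $x_{t-1}\le C_3x_t$, where $C_3>1$ also depends only on $\mathbf M$. Hence $1+1/\varepsilon=x_T^{-2}\le C_3^{2T}$. ∎

## IV. ILLUSTRATIVE EXAMPLES

*Example 1:* Take $\varepsilon=10^{-2}$ in Theorem 3. Fourteen copies then solve every instance with $|S_k|\le0.99\,\sigma_k$, using the same objective for all power factors and all patterns of load and generation. For $\varepsilon=10^{-6}$, forty-two copies suffice. These counts do not depend on the number of buses, the topology or the R/X ratios.

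*Example 2:* Connect the slack bus to one PQ bus through the impedance $\mathrm i$, and let $S_1=-\mathrm i\sigma$. The PF equation is $|V_1|^2-V_1+\sigma=0$, which has no solution for $\sigma>1/4$. The constant $1/4$ in Theorem 3 therefore cannot be increased.

## V. CONCLUSIONS

For connected networks of inductive series lines without shunts, the local convexification theorem of [1] becomes global when its SDP is applied to several copies of the network. One explicit objective recovers any given compact part of the operable region, and the recovered sets converge almost everywhere to that region. In almost every direction that leads to collapse, the number of copies needed grows at most logarithmically as the margin shrinks. The nine-bus ring shows that redesigning the objective for a single copy cannot achieve the same coverage.
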